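\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[cm]{fullpage}

\newcommand{\Keywords}[1]{\par\noindent{\small{\em Keywords\/}: #1}}
\newcommand{\Rd}{\mathbb{R}}
\newcommand{\Zd}{\mathbb{Z}}
\newcommand{\Ld}{\mathbb{L}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\Un}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\Mean}{E}
\DeclareMathOperator{\cov}{cov}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\theoremstyle{plain}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{proposition}{\sc Proposition}[section]
\newtheorem{lemma}{\sc Lemma}[section]
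\numberwithin{equation}{section}

\begin{document}
\title{Unordered increment ratios of fractional Brownian motion:\\ an exact efficiency bound for the Hurst index\\ and a sharp threshold for breaking it}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We allow an estimator of the Hurst index $H$ to be an arbitrary symmetric function of $n$ consecutive ratios $r_i$ of the second order increments of fractional Brownian motion. We prove that this experiment is locally asymptotically normal and that, at each $H$, a single average $n^{-1}\sum h(r_i)$, with $h$ depending on $H$, is efficient in it. At $H=1/2$ it holds less than $15\%$ of the information in the ordered ratios. The bound persists if one also observes the normalized change of slope between the two ends of the sample with a Gaussian error of size $n^{-\theta n}$, $0<\theta<1$. For $\theta>1$ this one number restores the order and all the lost information.
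\Keywords{fractional Brownian motion, Hurst index, increment ratio, local asymptotic normality, Fisher information}
\end{abstract}

\section{Introduction}

Kubilius and Skorniakov \cite{KS} estimate the Hurst index of the fractional Brownian motion (fBm) from an average $\bar h_n=n^{-1}\sum h(r_i)$, where $r_i$ are the ratios of consecutive second order increments and $h$ is measurable. One choice of $h$ gives the increment ratio statistic of Bardet and Surgailis \cite{BS}. This note determines how much can be obtained from the whole class. One may use any number of the averages, choose them after seeing the data and combine them in any way, which amounts to observing the ratios without their order. We show that, asymptotically, none of this improves on the best single average.

The difficulty is that the ratios are rigidly linked. Permuting a few of them rescales or tilts all the rest of the path. In fact, their order is almost surely determined by one additional number, computed from five observations at the ends of the sample. We find how accurately this number has to be known in order to help. With an error $n^{-\theta n}$ it adds nothing to the information per observation if $\theta<1$, and it restores everything if $\theta>1$.

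The papers \cite{KS,BS} give limit theorems for a fixed $h$. Efficiency bounds for the complete ordered sample are in \cite{Dahlhaus,CGLL,BF}. They apply to symmetric estimators too, but the bound below is strictly larger for every $H$, and it is attained. Han and Niles-Weed \cite{HN} study shuffled samples of independent variables with different laws. Kessler, Schick and Wefelmeyer \cite{KSW} find the information in a model for the marginal law of a Markov chain, with the order of the data known. We know of no earlier sharp bound for the unordered ratios. Two ideas of the proof have precedents elsewhere. The reduction of fluctuations to linear functions of conserved quantities is the Boltzmann--Gibbs principle of \cite{BR}. That shuffling hides constraints on blocks of data is the idea of the split and mix protocol \cite{IKOS}, analysed by a second moment method in \cite{GMPV}.

Section \ref{s:results} contains the statements. Section \ref{s:examples} makes the bound explicit and applies it to particular estimators. Section \ref{s:proofs} lists the known facts that we use and then gives the proof.

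\section{Main result}\label{s:results}

\subsection{Statement}

We observe the fBm at the $n+3$ points of a uniform partition of $[0;1]$. Let $d_1,\dots,d_{n+1}$ be the second order differences and $r_i=d_{i+1}/d_i$, $i=1,\dots,n$. Each $r_i$ is distributed as\footnote{The factor $\sqrt{1-\rho^2}$ is missing in the arXiv text of \cite{KS}. We always centre at the true mean.} $\rho+\sqrt{1-\rho^2}K$, where $K$ is standard Cauchy and
\[
\rho=\rho(H)=\frac{-7-9^H+4^{H+1}}{2(4-4^H)},\qquad \rho'(H)>0 .
\]
Let $\Ld$ be the space of measurable $h$ with $\Mean h^2(K)<\infty$. For $h,g\in\Ld$ and the stationary extension $(r_k)_{k\in\Zd}$ put
\begin{gather*}
m_h(H)=\Mean_H h(r_1),\qquad v_H(h,g)=\sum_{k\in\Zd}\cov_H\big(h(r_0),g(r_k)\big),\\
J(H)=\sup\left\{\frac{m_h'(H)^2}{v_H(h,h)}:\ h\in\Ld,\ v_H(h,h)>0\right\}.
\end{gather*}
The estimator of \cite{KS} is $\widehat H_{n,h}=\varphi(\bar h_n)$, where $\varphi$ is an inverse of $m_h$ near $H$. Its asymptotic variance is $v_H(h,h)/m_h'(H)^2$.

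Let $\calU_n$ be the $\sigma$-field generated by all the averages $\bar h_n$, that is, by the unordered collection $\{r_1,\dots,r_n\}$. The Fisher information of a $\sigma$-field is the second moment of the conditional expectation of the score given that $\sigma$-field.

\begin{theorem}\label{t:main}
Let $H\in(0;1)$. Then $0<J(H)<\infty$, and there is $h_*\in\Ld$, depending on $H$, such that $m_{h_*}'(H)=v_H(h_*,h_*)=J(H)$. For $\calG_n=\calU_n$ the following holds.
\begin{itemize}
\item[(i)] The Fisher information of $\calG_n$ about $H$ is $nJ(H)+o(n)$.
\item[(ii)] For every $t\in\Rd$, under $\Prob_H$,
\[
\ln\frac{\mathrm{d}\Prob_{H+t/\sqrt n}}{\mathrm{d}\Prob_H}\bigg|_{\calG_n}=t\,\Xi_n-\frac{t^2}{2}J(H)+o_{\Prob}(1),\qquad
\Xi_n=\frac1{\sqrt n}\sum_{i=1}^n\big(h_*(r_i)-m_{h_*}(H)\big)\xrightarrow{\ d\ }N(0;J(H)).
\]
\item[(iii)] Every sequence of $\calG_n$-measurable estimators $\widehat H_n$ satisfies
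\[
\lim_{c\to\infty}\liminf_{n\to\infty}\sup_{|H'-H|\le c/\sqrt n}n\Mean_{H'}(\widehat H_n-H')^2\ge\frac1{J(H)},
\]
whereas $\sqrt n(\widehat H_{n,h_*}-H')\xrightarrow{\ d\ }N(0;1/J(H))$ under $H'=H+t/\sqrt n$, for every $t$.
\end{itemize}
\end{theorem}

Now consider the scale invariant statistic
\begin{equation}\label{e:V}
V_n=\frac{d_1+\dots+d_{n+1}}{d_1}=1+r_1+r_1r_2+\dots+r_1r_2\cdots r_n .
\end{equation}
The numerator telescopes, so $V_n$ involves only the first three and the last two observations. For $\theta>0$ let $\calU_n^\theta$ be generated by $\calU_n$ and $V_n+n^{-\theta n}N$, where $N\sim N(0;1)$ is independent of the sample. Put
\[
\alpha_H(\lambda)=2\pi^3\sum_{k\in\Zd}|\lambda+2\pi k|^{-1-2H},\qquad s_H=\partial_H\ln\alpha_H,\qquad
I(H)=\frac1{4\pi}\int_{-\pi}^{\pi}(s_H-\bar s_H)^2\dd\lambda,
\]
where $\bar s_H$ is the mean of $s_H$ over $[-\pi;\pi]$. Thus $I(H)$ is the information per observation in the complete sample when the scale is unknown \cite{CGLL,BF}.

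\begin{theorem}\label{t:threshold}
Let $H\in(0;1)$. Then $J(H)<I(H)$, and:
\begin{itemize}
\item[(a)] if $0<\theta<1$, statements (i)--(iii) hold for $\calG_n=\calU_n^\theta$, with the same $h_*$ and $J(H)$;
\item[(b)] if $\theta>1$, the sequence $(r_1,\dots,r_n)$ can be recovered from $\calU_n^\theta$ with probability tending to one, and the Fisher information of $\calU_n^\theta$ is $nI(H)+o(n)$.
\end{itemize}
\end{theorem}

The function $h_*$ solves the linear equation $v_H(h_*,h)=m_h'(H)$, $h\in\Ld$. We have no closed form for it, and we make no claim about $\theta=1$.

\section{Concrete examples}\label{s:examples}

\emph{Example 1.} Let $\rho_k$ be the autocorrelations of $(d_i)$. We claim that
\begin{equation}\label{e:bartlett}
J(H)\le\frac{\rho'(H)^2}{w(H)}<I(H),\qquad w(H)=\sum_{k\ge1}(\rho_{k+1}+\rho_{k-1}-2\rho_1\rho_k)^2 .
\end{equation}
Normalize $\Mean d_i^2=1$, and let $Q-\Mean Q$, where $Q=c_1d_1^2+c_2d_2^2+c\,d_1d_2$, be the projection of $h(r_1)$ on the second Wiener chaos. The scores of $(d_1,d_2)$ for the scale and for $H$ lie in that chaos. The first is orthogonal to $h(r_1)$, which gives $\Mean Q=0$. The second gives $m_h'(H)=c\rho'(H)$. Orthogonality of the chaoses and Bartlett's formula yield $v_H(h,h)\ge c^2w(H)$, and the first inequality follows.

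Let $f$ be the spectral density of $(d_i)$ with respect to $\mathrm{d}\lambda/2\pi$, and $k(\lambda)=(\cos\lambda-\rho)f(\lambda)$. Then $\int k=0$, $\rho'=\frac1{2\pi}\int k\,(s_H-\bar s_H)$ and $w=\frac1\pi\int k^2$. So the second inequality is the Cauchy--Schwarz inequality. It is strict because $k$ is bounded and $s_H$ is not.

At $H=1/2$ we have $w=1/2$ and $\rho'=\frac32\ln\frac43$. By Parseval's identity $I(1/2)=\sum_{k\ge1}\gamma_k^2$, where $\gamma_k\ge1/k$ is the second central difference of $x\ln x$ at $k$. Hence
\[
J(1/2)\le\tfrac92\ln^2\tfrac43<0.373,\qquad I(1/2)\ge4\ln^22+\tfrac{\pi^2}6-1>2.56 .
\]
The information at $H=1/2$ therefore jumps by a factor of more than $6.8$ as $\theta$ crosses $1$.

\medskip\emph{Example 2.} The sample median of the ratios, which estimates $\rho(H)$, is $\calU_n$-measurable. So are the maximizer of the Cauchy likelihood, minimum distance estimators based on the empirical law, statistics of spacings, and moment estimators that use a growing number of functions $h$. All of them obey (iii). By \eqref{e:bartlett}, none has a smaller local asymptotic minimax risk than $w(H)/\rho'(H)^2$, the asymptotic variance obtained by inverting the lag one sample autocorrelation of $(d_i)$.

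\section{Auxiliary facts and the proof}\label{s:proofs}

\subsection{Auxiliary facts}\label{ss:auxiliary}

\subsubsection{Properties of the fBm}

All our statistics are scale invariant. By self-similarity we may replace the sample by $B_0,\dots,B_{n+2}$, where $(B_j)_{j\in\Zd}$ is any multiple of the fBm at integer times. Put
\[
Y_j=B_j-B_{j-1},\quad X_j=Y_{j+1}-Y_j,\quad r_j=X_{j+1}/X_j,\quad V_n=(Y_{n+2}-Y_1)/X_1,\quad \calX=\sigma(Y_j,\ j\in\Zd).
\]
\begin{itemize}
\item We choose the multiple so that $(Y_j)$ has spectral density $|1-\e^{\ii\lambda}|^2\alpha_H$ with respect to $\mathrm{d}\lambda/2\pi$ (see \cite[Section 4]{CGLL}). Then $(X_j)$ has the continuous spectral density $f_H=|1-\e^{\ii\lambda}|^4\alpha_H$, and its correlations are $O(k^{2H-4})$.
\item Since $\alpha_H\ge2$, we may take
\[
B_j=\beta_j+W_j ,
\]
where $W_j$ are i.i.d. $N(0;1)$ and $\beta$ is an independent Gaussian sequence whose increments have spectral density $|1-\e^{\ii\lambda}|^2(\alpha_H-1)$. An additive constant in $B$ plays no role. We realize the increments of $\beta$, for all $H$ at once, as moving averages of one i.i.d. sequence, so that they are $L^2$-continuous in $H$. This sequence generates a $\sigma$-field $\calB$. The joint time shift $T$ is ergodic.
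\item Let $\sqrt n\Delta_n$ and $\sqrt n\Sigma_n$ be the scores of $(Y_1,\dots,Y_{n+2})$ for $H$ and for the logarithm of a factor multiplying the covariance. By \cite[Theorem 2.3 and Section 4]{CGLL}, for real $x,y$, locally uniformly in $H$,
\begin{equation}\label{e:fisher}
\Mean(x\Delta_n+y\Sigma_n)^2\to\frac1{4\pi}\int_{-\pi}^\pi(xs_H+y)^2\dd\lambda .
\end{equation}
\end{itemize}

\subsubsection{Sums of functions of a Gaussian sequence}

Write $S_nU=n^{-1/2}\sum_{i=1}^n(T^iU-\Mean U)$, and $S_nh$ for $S_n(h(r_0))$.
\begin{itemize}
\item If $U$ is a square integrable function of $(X_0,X_1)$, then $|\cov(U,T^kU)|\le Ck^{2H-4}\Mean U^2$ for $k\ge1$, locally uniformly in $H$. Moreover, $S_nU$ is asymptotically normal with variance $\sum_k\cov(U,T^kU)$. See \cite[Lemma 1 and Theorem 2]{Arcones}.
\item On Gaussian polynomials of bounded degree all $L^p$ norms, $1\le p<\infty$, are equivalent, and those of degree two have exponential tails. Conditioning a Wick product on $\calX$ replaces each factor by its conditional expectation. See \cite[Chapters 4--6]{Janson}.
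\item If jointly stationary centred Gaussian sequences $\xi^1,\dots,\xi^k$ have spectral densities bounded by $M_1^2,\dots,M_k^2$, then
\begin{equation}\label{e:wick}
\|S_n({:}\xi^1_0\cdots\xi_0^k{:})\|_2\le\sqrt{k!}\,M_1\cdots M_k .
\end{equation}
Indeed, the squared norm is at most $k!$ times the operator norm of the entrywise product of the $k$ covariance matrices.
\end{itemize}

From now on $H_n\to H$ is an arbitrary sequence, and quantities with the index $n$ are built from the process with parameter $H_n$. The letters $c,C$ denote constants which may change from line to line.

\subsection{Three lemmas}

Call a sequence $(G_n)$ \emph{regular} if for every $\eps>0$ there is a polynomial $q$ in finitely many $X_j$ such that $\limsup\|G_n-S_nq\|_2<\eps$.

\begin{lemma}\label{l:approx}
The sequences $S_nh$ $(h\in\Ld)$, $S_n\ln|X_0|$, $\Delta_n$ and $\Sigma_n$ are regular. For every regular $(G_n)$ and $\eps>0$ there is a polynomial $g$ in finitely many $W_j$ such that $\limsup\|G_n-\Mean[S_ng\mid\calX]\|_2<\eps$.
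\end{lemma}

\begin{proof}
For the first two sequences use the density of polynomials in $L^2$ and the covariance bound above. For $q=\sum c_kX_0X_k$ put $\hat q=\sum c_k\cos k\lambda$. Then $\Mean\Delta_nS_nq\to\frac1{2\pi}\int\hat qf_Hs_H$, $\Mean\Sigma_nS_nq\to\frac1{2\pi}\int\hat qf_H$ and $\|S_nq\|_2^2\to\frac1\pi\int\hat q^2f_H^2$. With \eqref{e:fisher} this gives
\begin{equation}\label{e:scoreapprox}
\|x\Delta_n+y\Sigma_n-S_nq\|_2^2\to\frac1{4\pi}\int(xs_H+y-2\hat qf_H)^2\dd\lambda .
\end{equation}
The limit can be made arbitrarily small, since $f_H$ is bounded and a.e. positive.

For the last claim it suffices to treat $G_n=S_n({:}X_{j_1}\cdots X_{j_k}{:})$. In the spectral representation of $(Y_j)$, the variables $X_0$ and $\Mean[W_0\mid\calX]$ have transfer functions $-\sqrt{f_H}$ and $\alpha_H^{-1/2}$. Both are continuous in $(H,\lambda)$ and vanish exactly at $\lambda=0$. Hence a trigonometric polynomial multiple of the second approximates the first uniformly, also for all parameters near $H$. Replace each $X_{j}$ by the corresponding finite combination of the $W$'s, one factor at a time, and apply \eqref{e:wick}.
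\end{proof}

The next two lemmas show that the unordered ratios of a piece of the path leave its end point undetermined at very fine scales.

A \emph{stretch} of length $\ell$ is a sequence $B_{-2},\dots,B_\ell$ of the following kind. The values $B_{-2},B_{-1},B_0\in[-3\ln\ell;3\ln\ell]$ are constants. For $j\ge1$ we have $B_j=\beta_j+W_j$, with constants $\beta_j$ such that $\beta_0=0$ and $|\beta_j-\beta_{j-1}|\le\ln\ell$. Put $D_j=Y_j-Y_{j-1}$, assume $D_0\ne0$, and let $u_j=D_j/D_{j-1}$, $1\le j\le\ell$. We consider two cases.
\begin{itemize}
\item[(A)] There is one stretch, $|D_0|\ge\e^{-\ell}$, and $Z=Y_\ell\in\Rd$.
\item[(B)] There are two independent stretches, each with $\sum_{j=1}^\ell(\beta_j-\beta_{j-1})^2\le M\ell$ for a fixed $M$, and
\[
Z=\big(\ln|D^1_\ell|,\ Y_\ell^1,\ B^1_\ell/\ell,\ Y_\ell^2,\ B_\ell^2/\ell\big)\in\Rd^5 .
\]
\end{itemize}
The estimates below hold for large $\ell$, uniformly over such stretches.

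Let $u=(u_k)$ be the vector of all the ratios and $\calM$ their unordered collection. With respect to $\prod\mathrm{d}u_k/|u_k|$, the vector $u$ has the density
\[
p(u)=\prod|D_j|\,(2\pi)^{-1/2}\e^{-W_j^2/2},
\]
the product being over $1\le j\le\ell$ and over the stretches. Let $\partial_k=u_k\,\partial/\partial u_k$. If $k$ is position $j$ of a stretch, then $\partial_k$ affects only the indices $i\ge j$ of that stretch, and for these
\begin{equation}\label{e:der}
\partial_kD_i=D_i,\qquad \partial_kY_i=Y_i-Y_{j-1},\qquad \partial_kB_i=B_i-B_{j-1}-(i-j+1)Y_{j-1}.
\end{equation}
For a unit vector $e$, call $L_k=\partial_k(e\cdot Z)$ the \emph{label} of position $k$. The best chance of guessing all labels from $\calM$ is
\[
\varpi(\varrho)=\sup_{e,\widehat L}\Prob(\calA),\qquad \calA=\big\{|L_k-\widehat L(u_k,\calM)|\le\varrho\ \text{ for all }k\big\},
\]
where $\widehat L$ runs over measurable functions.

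\begin{lemma}\label{l:guess}
Fix $\eps\in(0;1)$. In case (A), $\varpi(\ell^{-2-8/\eps})\le\ell^{-(1-\eps/3)\ell}$. In case (B), $\varpi(\ell^{-3/2})\le\exp(-c\ell^{0.01})$.
\end{lemma}

\begin{proof}
(A) We may take $L_j=Y_\ell-Y_{j-1}$. Call $j\in\{0,\dots,\ell-1\}$ crowded if $Y_j$ is within $4\varrho$ of another $Y_i$, $0\le i<\ell$. If more than $\eps\ell/4$ indices are crowded, then at least $\eps\ell/8$ of the $Y_j$ are within $8\varrho$ of an earlier one. Given the past, $Y_j$ has density at most $1$, so this has probability at most $2^\ell(16\ell\varrho)^{\eps\ell/8}\le\ell^{-\ell}$.

Next, the $D_j$ are $2$-dependent, so H\"older's inequality gives $\Mean\exp(\frac16\sum_{j\ge1}|\ln|D_j||)\le(C\ln\ell)^\ell$. Hence $\sum|\ln|u_j||\le\ell\ln^2\ell$, except with probability $\ell^{-\ell}$. This symmetric set of vectors $u$ has measure at most $(C\ln^2\ell)^\ell$, and $p\le(C\ln\ell)^\ell$ everywhere.

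Fix $\calM$ and count its arrangements which lie in $\calA$ and have at most $\eps\ell/4$ crowded indices. The values $u_1,\dots,u_j$ determine $D_j=L_j-L_{j+1}$. If $j$ is not crowded, $u_{j+1}$ is the only $x\in\calM$ with $|\widehat L(x,\calM)-\widehat L(u_j,\calM)+D_j|\le2\varrho$. So there are at most $2^\ell\ell^{1+\eps\ell/4}$ such arrangements, and
\[
\Prob(\calA)\le2\ell^{-\ell}+(C\ln^3\ell)^\ell\,\ell^{1+\eps\ell/4}/\ell!\le\ell^{-(1-\eps/3)\ell}.
\]

(B) Divide $\{x>0:0\le\ln x\le1\}$ into $\lceil\ell^{1.9}\rceil$ bins of equal logarithmic length, and put $\ell_0=\lceil\ell^{0.01}\rceil$. Let $\mathcal E$ be the event that:
\begin{itemize}
\item[(1)] $|W_j|\le\ell^{0.01}$ throughout both stretches;
\item[(2)] $|\partial_k\ln p|\le\ell^{1.6}$ for all $k$;
\item[(3)] there are $\ell_0$ distinct bins, each containing a pair of ratios whose labels differ by more than $4\varrho$.
\end{itemize}
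We first show that $\Prob(\mathcal E^c)\le\exp(-c\ell^{0.01})$. This is clear for (1). By \eqref{e:der}, $\partial_k\ln p=\ell-j+1-\sum_{i\ge j}W_i\partial_kB_i$ is a Gaussian polynomial of degree two with $L^2$ norm $O(\ell^{3/2}\ln\ell)$, which settles (2).

For (3), consider the disjoint quadruples $(B_{j-3},\dots,B_j)$ with $j\in4\Zd$, $4\le j\le\ell-2$. In each stretch at least $\ell/5$ of them have all increments of $\beta$ bounded by $10\sqrt M$, and we use only these. For such a quadruple, the density of $(W_{j-2},W_{j-1},\ln u_j)$ on $\{u_j>0\}$ is at least $c$ on $[0;1]^3$. Let $(e_Y,e_B)$ denote the two coordinates of $e$ that multiply $(Y_\ell,B_\ell/\ell)$ of a given stretch.

Expose first, one by one, the quadruples of the stretch with the smaller $|(e_Y,e_B)|$. Each occupies a new bin with conditional probability at least $c$. So $c\ell$ bins are occupied, except with probability $\e^{-c\ell}$. Expose the rest of this stretch, select one of its ratios in each occupied bin, and expose $B_{\ell-1},B_\ell$ of the other stretch.

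Suppose that $|(e_Y,e_B)|>\ell^{-1/4}$ for the other stretch. The label of its ratio $u_j$ is then an affine function of $(W_{j-2},W_{j-1})$ with gradient of length at least $c\ell^{-5/4}$. It is within $4\varrho$ of a given number only on a strip of width $O(\ell^{-1/4})$. Thus, until $\ell_0$ pairs have been found, each new quadruple yields a pair as in (3), in a new bin, with conditional probability at least $c\ell^{-0.9}$. By the Chernoff bound, (3) fails with probability at most $\exp(-c\ell^{0.1})$. If instead $|(e_Y,e_B)|\le\ell^{-1/4}$ for both stretches, we find the pairs in the same way without regard to the labels. In this case the first coordinate of $e$ is close to $\pm1$, and under (1) any two labels from different stretches differ by at least $1/2$.

Now let $u\in\calA\cap\mathcal E$. Choose the pairs in (3) measurably, and exchange the two ratios in each pair of some subset. The vector $(\ln|u_k|)$ changes by a vector $x$ with $\|x\|_1\le C\ell^{-1.89}$, and $D_i$ is multiplied by $\exp(\sum_{j\le i}x_j)$, the sum being within its stretch. As $\max|Y_i|\le C\ell^{0.01}$, summation by parts shows that every $Y_i$ changes by $O(\ell^{-1.88})$. It also shows that $B_i$ changes by
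\[
\sum_kx_k\partial_kB_i+O(\ell^{1.01}\|x\|_1^2)=O(\ell^{-0.88}).
\]
Hence the label of each position changes by less than $\varrho$, and $\ln p$ changes by $\sum_kx_k\partial_k\ln p+O(\ell^{-0.76})=o(1)$.

In the new arrangement the guess is wrong by more than $2\varrho$ exactly at the exchanged positions, and the bins show how these are paired. So $u$ and the subset can be read off from the new arrangement. Permutations preserve the reference measure, and therefore $\frac12\,2^{\ell_0}\Prob(\calA\cap\mathcal E)\le1$.
\end{proof}

Call a family of random variables \emph{moderate} if, for each finite exponent, their norms with that exponent are bounded by a power of $\ell$.

\begin{lemma}\label{l:smooth}
Let $\ell^{-(1-\eps)\ell}\le\eta\le1$ in case (A), and $\exp(-\ell^{1/200})\le\eta\le1$ in case (B). Let $g(u)$ be smooth on $\{u_k\ne0\ \forall k\}$, with $g$ and its $\partial$-derivatives of order at most $8$ moderate. Let $N$ be an independent standard normal vector and $\mu$ the random signed measure
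\[
\mu(\,\cdot\,)=\Mean\big[g\,\Un\{Z+\eta N\in\cdot\,\}\mid\calM\big].
\]
If the coefficients of an affine map $\gamma$ differ from those of the identity by at most $\delta\le1/\ell$, then
\[
\Mean\|\gamma_*\mu-\mu\|_{TV}\le\ell^C\delta^{1/8}+\exp(-\ell^{c}).
\]
\end{lemma}

\begin{proof}
For a permutation $\nu$ put $w_\nu(u)=p(u)p(\nu u)/\sum_{\nu'}p(\nu'u)$. This is a probability density for the pair $(u,\nu)$. Under it, $u$ and $\nu u$ both have density $p$ and are conditionally independent given $\calM$. For $\xi=|\xi|e$,
\[
\Mean\big|\Mean[g\e^{\ii\xi\cdot Z}\mid\calM]\big|^2=\sum_\nu\int g(u)g(\nu u)\e^{\ii|\xi|\Phi_\nu(u)}w_\nu(u)\prod\frac{\mathrm{d}u_k}{|u_k|},\qquad \Phi_\nu(u)=e\cdot\big(Z(u)-Z(\nu u)\big).
\]
The derivative $\partial_k\Phi_\nu$ is the difference between the labels of the value $u_k$ in the two arrangements. So, with $\nabla=(\partial_k)$ and $\varrho$ as in Lemma \ref{l:guess}, the set $\{|\nabla\Phi_\nu|\le\varrho\}$ has probability at most $\varpi=\varpi(\varrho)$. Insert a smooth cutoff in $|\nabla\Phi_\nu|/\varrho$, equal to $0$ on $[0;1/2]$ and to $1$ on $[1;\infty)$. By H\"older's inequality this costs at most $\ell^C\varpi^{1-\eps/3}$.

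In the remaining integral, integrate by parts eight times using
\[
\e^{\ii|\xi|\Phi_\nu}=\frac{\nabla\Phi_\nu\cdot\nabla\e^{\ii|\xi|\Phi_\nu}}{\ii|\xi|\,|\nabla\Phi_\nu|^2}.
\]
By \eqref{e:der}, the derivatives of $Z$ of any fixed positive order are moderate, and so are those of $p$ divided by $p$. The same holds for $\sum_{\nu'}p(\nu'u)$, because its relative derivatives are bounded by conditional expectations, given $\calM$, of the maxima of those of $p$. Hence it holds for $w_\nu$. Only polynomially many terms arise, each moderate, since $1/\varrho$ is a power of $\ell$. All of them are integrable in the coordinates $\ln|u_k|$, so there are no boundary terms. We obtain
\begin{equation}\label{e:fourier}
\Mean\big|\Mean[g\e^{\ii\xi\cdot Z}\mid\calM]\big|^2\le\ell^C\big(|\xi|^{-8}+\varpi^{1-\eps/3}\big).
\end{equation}

Split the density of $\mu$ as $\mu'+\mu''$, where $\mu'$ contains the frequencies $|\xi|\le\delta^{-1/12}$. Then $\mu'$ and its gradient are bounded by $C\delta^{-1/2}\Mean[|g|\mid\calM]$. By \eqref{e:fourier} and Plancherel's identity,
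\[
\Mean\|\mu''\|_2^2\le\ell^C\big(\delta^{1/4}+\varpi^{1-\eps/3}\eta^{-\dim Z}\big).
\]
By Lemma \ref{l:guess} the last term is at most $\exp(-\ell^c)$ in both cases. These bounds give the claim on the ball of radius $2\ell$. Outside it, $\mu$ and $\gamma_*\mu$ have expected variation at most $\ell^C\e^{-c\ell}$.
\end{proof}

\subsection{Linearization of symmetric statistics}

\begin{proposition}\label{p:linear}
Let $0<\theta<1$, and let $F_n$ be $\calU_n^\theta$-measurable and bounded in $L^2$. Then every subsequence has a further subsequence along which, for some $\psi\in\Ld$,
\[
\Mean\big[(F_n-S_n\psi)G_n\big]\to0\quad\text{for every regular }(G_n).
\]
\end{proposition}

\begin{proof}
\emph{Step 1. Smoothing.} Since $S_nq$ is bounded in $L^4$ for each polynomial $q$, we may truncate and assume $|F_n|\le n$. Write $F_n=F(r;V_n+n^{-\theta n}N)$, with $F$ symmetric in $r=(r_1,\dots,r_n)$. Put $\kappa=\exp(-\ln^2n)$ and
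\[
\widetilde F_n=\Mean\big[F\big((r_j\e^{\kappa^2U_j})_j;\ V_n+n^{-\theta n}N+\kappa N'\big)\mid\calX\big],
\]
where $N'\sim N(0;1)$ and the $U_j$, uniform on $[-1;1]$, are new independent variables. Let $g$ be either $1$ or the sum $S_nq$ without the $O(1)$ terms that reach outside the sample. We claim that $\Mean g\widetilde F_n-\Mean gF_n$ is negligible, by which we mean $O(n^{-k})$ for every $k$.

First add $\kappa N'$ alone. Condition on $\calB$ and $W_0,W_1,W_2$. Outside an event of negligible probability, $|X_1|\ge\sqrt\kappa$ and the sample is a stretch of type (A) with $\ell=n$. Apply Lemma \ref{l:smooth} with $\eps=(1-\theta)/2$, $\eta=n^{-\theta n}|X_1|$ and the translation by $\kappa X_1N'$. It shows that the change is negligible.

Next, the perturbed ratios are those of $X'_j=X_j\exp(\kappa^2\sum_{1\le i<j}U_i)$. The covariance matrix of $X=(X_1,\dots,X_{n+1})$ has eigenvalues in $[n^{-C};C]$, so the laws of $X$ and $X'$ are at a negligible total variation distance. The difference $g(X')-g(X)$ is negligible in $L^2$. Outside an event of negligible probability, $(V_n(X')-V_n(X))/\kappa$ is negligible too, so this shift is absorbed by $\kappa N'$. The claim follows.

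The same argument for $F^2$ and $g=1$ shows that $\widetilde F_n$ is bounded in $L^2$. We may thus replace $F_n$ by $\widetilde F_n$. From now on $F_n$ is a function of the unordered ratios and of $V_n$, bounded by $n$. For a fixed value of the argument $V_n$ and fixed signs, it is Lipschitz in each $\ln|r_j|$ with constant $n\kappa^{-2}$.

\medskip\emph{Step 2. A limit functional.} For $A\subset\Zd$ let $\calF_A=\calB\vee\sigma(W_j,\ j\in A)$. For a finite interval $A$ let $\mathcal H_A$ be the space of $g\in L^2(\calF_A)$ with $\Mean[g\mid\calB]=0$. The spaces of disjoint intervals are orthogonal, so
\begin{equation}\label{e:orth}
\Big\|\sum_ig_i\Big\|_2^2\le2|A|\sum_i\|g_i\|_2^2\qquad\text{for }g_i\in\mathcal H_{A+i}.
\end{equation}
By weak compactness there are a subsequence and $\phi_A\in\mathcal H_A$ such that
\[
\Lambda(g):=\lim\Mean F_nS_ng=\Mean\phi_Ag\qquad\text{for all }A\text{ and }g\in\mathcal H_A .
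\]
We have $\phi_{A+1}=T\phi_A$, and $\Mean[\phi_{A'}\mid\calF_A]=\phi_A$ for $A\subset A'$.

Fix $A=[-m;m]$ with $m\ge3$, and put
\[
\zeta=\frac{(2X_{-1}+X_0,\ X_0+2X_1,\ X_2)}{X_{-2}},\qquad\tau=\frac{X_0}{X_{-2}} .
\]
The pair $(\zeta,\tau)$ is a reparametrization of the four ratios $r_{-2},\dots,r_1$ that involve $B_0$. The vector $\zeta$ does not depend on $W_0$, and $\tau$ is affine in $W_0$. In Steps 3 and 4 we prove that
\begin{equation}\label{e:local}
\phi_A=\Gamma(\zeta,\tau)+\big(\text{an }\calF_{A\setminus\{0\}}\text{-measurable variable}\big)
\end{equation}
for a non-random function $\Gamma$.

\medskip\emph{Step 3. Exchanging four ratios between two windows.} Put $\ell=\lfloor\exp\sqrt{\ln n}\rfloor$, $\delta=n^{-1/10}$, $\eta=\kappa^6$ and $\bar A=[-m;m+\ell]$.

A \emph{weight} $a\ge0$ is a bounded $\calB$-measurable variable times a smooth function of $(\beta_j-\beta_{j-1})_{-m<j\le m}$ and $(W_j)_{j\in A\setminus\{0\}}$ with compact support in $\{X_{-2}X_2\ne0\}$. Let $b$ be a continuous probability density with compact support in $\Rd$. Given $\calB$, define a measure $Q_{a,b}$ for $(W_j)_{j\in\bar A}$ as follows: multiply the Gaussian law by $a$, and replace the conditional law of $W_0$ by the one under which $\tau$ has density $b$. The density $g_{a,b}$ of $Q_{a,b}$ with respect to the Gaussian law is bounded and $\calF_A$-measurable.

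Call $i$ \emph{good} if the $\ell$ increments of $\beta$ that follow $i+m$ satisfy the conditions of case (B). If $M$ is large, this $\calB$-measurable event has probability tending to one, by the ergodic theorem and the Gaussian tail bound. Consider pairs $(i,j)$ such that the windows $\bar A+i$ and $\bar A+j$ lie in $[3;n-1]$ and have at least three sites between them. Let $k_\delta$ be the uniform density on $[-\delta;\delta]^3$. Given $\calB$, define measures on the two windows by
\[
\sigma=k_\delta(\zeta^1-\zeta^2)\;T^iQ_{a_1,b_1}\otimes T^jQ_{a_2,b_2},\qquad
\sigma'=k_\delta(\zeta^1-\zeta^2)\;T^iQ_{a_1,b_2}\otimes T^jQ_{a_2,b_1},
\]
where superscripts refer to the windows. With respect to the Gaussian law their densities are at most $C\delta^{-3}$, and their marginal densities on each window are at most $C$.

Let $f=\Mean[F_n\mid\calF_{(\bar A+i)\cup(\bar A+j)}]-\Mean[F_n\mid\calB]$. We claim that, for good $i$ and $j$ and large $n$,
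\begin{equation}\label{e:exchange}
|\sigma(f)-\sigma'(f)|\le\ell^{-1}\big((\sigma+\sigma')(f^2)\big)^{1/2}+n^{-1}.
\end{equation}

Given the values on $A+i$ and $A+j$, the rest of the two windows is a pair of stretches of type (B), each measured from the value of $\beta$ at its start. Let $Z$ be their end vector. Let $O$ consist of the first three values of $B$ in each window, the unordered collection of all ratios computed inside the windows, the sign of $D^1_\ell$, and $Z+\eta N$.

As a function of the two windows, $f$ depends only on that unordered collection and on the first three and last three values in each window. The last three values are determined by $O$ with $Z$ in place of $Z+\eta N$: the missing quantity $D_\ell^2$ is found from the product of all the ratios. Let $\Psi(O)$ be given by the same formula as $f$, with the noisy end vector inserted. The noise changes $\ln|D^1_\ell|$ and $\ln|D^2_\ell|$ by at most $\eta|N|$. It changes the two second differences that follow each window by $O(\ell\eta|N|)$. Each of these contains a $W$ which is integrated out, and so lies in $[-x;x]$ with probability at most $x$. Hence Step 1 gives
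\[
|f-\Psi(O)|\le Cn\kappa^{-2}(\ell\eta|N|)^{1/2}=Cn\kappa(\ell|N|)^{1/2}.
\]
By the Cauchy--Schwarz inequality, \eqref{e:exchange} will follow if the images of $\sigma$ and $\sigma'$ under $O$ differ by at most $\ell^{-2}$ in total variation.

In a window centred at $0$ use the coordinates $(y,\zeta,\tau)$, where $y$ consists of the $B_k$ with $k\le-1$ and the $r_k$ with $k\ge2$. If $\zeta$ moves by $O(\delta)$ with $y$ fixed, then all $B_k$ with $k\ge1$ are replaced by
\begin{equation}\label{e:affine}
(1+c_0)B_k+c_1+c_2k,\qquad c_0,c_1,c_2=O(\delta),
\end{equation}
with coefficients which do not depend on the $r_k$, $k\ge2$. The density of $Q_{a,b}$ in these coordinates is $b(\tau)R_a(y,\zeta)$, where $R_a$ is the product of $a$, a Gaussian density and a Jacobian. The Jacobian depends on $\zeta$ only through the factor $|\zeta_3|^{m+\ell-3}$. Differentiating and using \eqref{e:affine}, we get $\sup_\zeta\int|\nabla_\zeta R_a|\dd y\le\ell^C$.

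Let $\Theta$ exchange $(\zeta^1,\tau^1)$ with $(\zeta^2,\tau^2)$ and keep $y^1,y^2$. The last bound gives $\|\Theta_*\sigma-\sigma'\|_{TV}\le\ell^C\delta$. The map $\Theta$ only permutes ratios. By \eqref{e:affine}, its sole effect on $O$ is to replace $Z$ by $\gamma Z$, where $\gamma$ is affine, within $O(\delta)$ of the identity, and determined by the values on $A+i$ and $A+j$. Given $Z$, the laws of $\gamma Z+\eta N$ and $\gamma(Z+\eta N)$ differ by $O(\delta)$. Now condition on the values on $A+i$ and $A+j$, and apply Lemma \ref{l:smooth} in case (B), with $g$ the indicator of either sign of $D^1_\ell$. Altogether the two images differ by at most $\ell^C\delta^{1/8}+C\exp(-\ell^c)\le\ell^{-2}$. This proves \eqref{e:exchange}.

\medskip\emph{Step 4. Averaging over the windows.} Put $f_i=\Mean[F_n\mid\calF_{\bar A+i}]-\Mean[F_n\mid\calB]$ and write $f=f_i+f_j+f_{ij}$. Use the Hoeffding decomposition of $F_n$ in the variables $W_k$, given $\calB$. A component enters $f_i$ only if its index set lies in $\bar A+i$. It enters $f_{ij}$ only if its least index lies in one window and its greatest in the other. Therefore
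\[
\sum_i\Mean f_i^2\le C\ell,\qquad\sum_{i,j}\Mean f_{ij}^2\le C\ell^2 .
\]
By the bounds on the densities, the average over $(i,j)$ of $\Mean(\sigma+\sigma')(f_{ij}^2)$ is $O(\delta^{-3}\ell^2n^{-2})=o(1/n)$. The average of $\Mean(\sigma+\sigma')(f^2)$ is then $O(\ell/n)$. So \eqref{e:exchange} yields
\begin{equation}\label{e:average}
n^{-3/2}\sum_{i,j}\Mean\big[\Un\{i,j\text{ good}\}\,(\sigma-\sigma')(f_i+f_j)\big]\to0 .
\end{equation}

Put $g_k=g_{a_k,b_1}-g_{a_k,b_2}$, $k=1,2$. These variables have zero conditional mean given $\calF_{A\setminus\{0\}}$. For an integrable variable $a$, let $p_a$ be the density of the measure $\Mean[a\Un\{\zeta\in\cdot\,\}]$ at the parameter $H$. We have
\[
(\sigma-\sigma')(f_i)=\Mean\big[F_n\,T^ig_1\;P_j(T^i\zeta)\mid\calB\big],\qquad P_j(z)=T^j\Mean[a_2k_\delta(z-\zeta)\mid\calB].
\]
The functions $P_j$ are uniformly bounded, uniformly Lipschitz and supported in a fixed compact set. By the ergodic theorem and the continuity of $\beta$ in $H$, the function $n^{-1}\sum_{j\text{ good}}P_j$ tends to $p_{a_2}$ in the supremum norm, in probability. Omitting the $j$ close to $i$ changes it by $O(\ell/n)$. By \eqref{e:orth} we may therefore replace it by $p_{a_2}$, drop the restrictions on $i$, and replace $H_n$ by $H$ in $g_1$ and $\zeta$. The terms with $f_j$ are treated alike. Thus \eqref{e:average} becomes
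\[
\Lambda\big(g_1p_{a_2}(\zeta)\big)=\Lambda\big(g_2p_{a_1}(\zeta)\big).
\]
Let $\bar\phi=\int\phi_A\,(b_1-b_2)(\tau)\dd\tau$, where everything except $W_0$ is kept fixed. The last identity reads
\[
\Mean\big[a_1\bar\phi\,p_{a_2}(\zeta)\big]=\Mean\big[a_2\bar\phi\,p_{a_1}(\zeta)\big]=\int p_{a_2\bar\phi}\,p_{a_1}=\Mean\big[a_1p_{a_2\bar\phi}(\zeta)\big].
\]
As $a_1$ is arbitrary, $\bar\phi\,p_{a_2}(\zeta)=p_{a_2\bar\phi}(\zeta)$ a.s. Countably many sets $\{p_{a_2}>0\}$ cover almost all of $\Rd^3$, so $\bar\phi$ is a function of $\zeta$. Fixing $b_2$ and letting $b_1$ run through a countable dense family gives \eqref{e:local}.

\medskip\emph{Step 5. Solving the functional equation.} For almost every realization of $\calB$, $\phi_A$ is a locally square integrable function of $(B_j)_{j\in A}$. In this step $\partial_j$ means $\partial/\partial B_j$ in the sense of distributions.

Subtract from $\phi_A$ its Lebesgue average over those $W_0$ for which $X_0\in[0;1]$. By \eqref{e:local} the result is a non-random, locally square integrable function of $x=(X_{-2},\dots,X_2)$. By the consistency of the $\phi_A$, it is the same for all $A\supset[-3;3]$. Since $(\zeta,\tau)$ is scale invariant, a dilation of $x$ changes this function only by a term independent of $B_0$. Using the shift, we conclude that there is a distribution $\omega$ on $\Rd^5$ such that
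\begin{equation}\label{e:omega}
\partial_j\phi_A=\omega(X_{j-2},\dots,X_{j+2})\quad\text{if }[j-3;j+3]\subset A,\qquad\quad c\,\omega(cx)=\omega(x)\quad\text{for }c\ne0 .
\end{equation}

Take $A$ large. The distribution $\partial_0\partial_3\phi_A$ depends only on $X_{-2},\dots,X_2$, and also only on $X_1,\dots,X_5$. Hence it equals $\chi(X_1,X_2)$, where $\chi$ is even and homogeneous of degree $-2$. Use $X_1,X_2$ as coordinates in place of $B_0,B_3$, and average $\phi_A$ over the other coordinates against a test density. This gives $U\in L^2_{loc}(\Rd^2)$ with $U_{xy}=\chi$.

We show that $U$ can be chosen of the form $\psi(y/x)$. By homogeneity $(xU_x+yU_y)_{xy}=0$. So $xU_x+yU_y$ is the sum of a distribution in $x$ and a distribution in $y$, both locally in the Sobolev space of order $-1$. Write them as $xa'(x)$ and $yb'(y)$, with distributions $a,b$ that are locally square integrable off $0$. Then $U-a(x)-b(y)$ is invariant under positive dilations. Consequently $a(2\,\cdot)-a\in L^2_{loc}(\Rd)$, and for $0<\eps<1$
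\[
\|a\|_{L^2(\eps<|x|<1)}\le C+2^{-1/2}\|a\|_{L^2(2\eps<|x|<2)}\le C'+2^{-1/2}\|a\|_{L^2(\eps<|x|<1)}.
\]
Thus $a$ is a function in $L^2_{loc}(\Rd)$ plus a combination of derivatives of the Dirac mass. The latter vanishes, again because $a(2\,\cdot)-a\in L^2_{loc}$. The same holds for $b$. The even part of $U-a-b$ is therefore a locally square integrable function $\psi(y/x)$ with mixed derivative $\chi$. Polar coordinates show that $\psi\in\Ld$.

Subtract $\sum_j\psi(r_j)$ from $\phi_A$. Here and below the sum is over the terms determined by $(B_j)_{j\in A}$. Then \eqref{e:omega} holds with a new $\omega$, which depends only on $X_{-1},X_0,X_1$. For the new function, $\partial_0\partial_2$ gives a distribution in $X_1$ alone, even and homogeneous of degree $-2$. Such a distribution equals $c_*(\ln|x|)''$ for some constant $c_*$. Subtract $c_*\sum_j\ln|X_j|$ as well. Now $\omega$ depends on $X_0$ alone, and $\partial_0\partial_1=\partial_1\partial_0$ gives $\omega'(X_0)=\omega'(X_1)$. So $\omega$ is affine, and by homogeneity it is zero. We have shown that
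\[
\phi_A-\sum_j\big(\psi(r_j)+c_*\ln|X_j|\big)
\]
does not depend on the $W_j$ with $[j-3;j+3]\subset A$.

\medskip\emph{Step 6. Conclusion.} By Step 5, $F_n-S_n\psi-c_*S_n\ln|X_0|$ is asymptotically orthogonal to $S_ng$ for every polynomial $g$ in the $W_j$. It is $\calX$-measurable and bounded in $L^2$. By Lemma \ref{l:approx} it is asymptotically orthogonal to every regular sequence, and in particular to $\Sigma_n$. Scale invariance gives $\Mean(F_n-S_n\psi)\Sigma_n=0$, whereas $\Mean\Sigma_nS_n\ln|X_0|=1/2$. Hence $c_*=0$.
\end{proof}

\subsection{Proof of the theorems}

\emph{Theorem \ref{t:main} and Theorem \ref{t:threshold}(a).} Let $\calG_n$ be $\calU_n$ or $\calU_n^\theta$ with $\theta<1$. Since $\calU_n\subset\calU_n^\theta$, Proposition \ref{p:linear} applies in both cases to $F_n=\Mean[\Delta_n\mid\calG_n]$. The variable $F_n-S_n\psi$ is $\calG_n$-measurable, so along the subsequence
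\[
\|F_n-S_n\psi\|_2^2=\Mean\big[(F_n-S_n\psi)(\Delta_n-S_n\psi)\big]\to0 .
\]
It follows that, for every $h\in\Ld$,
\[
m_h'(H)=\lim\Mean\Delta_nS_nh=\lim\Mean F_nS_nh=v_H(\psi,h).
\]
For $h=\Un_{(0;\infty)}$ we have $m_h=\frac12+\frac1\pi\arcsin\rho$ and $m_h'\ne0$, so $v_H(\psi,\psi)>0$. The Cauchy--Schwarz inequality now gives $J(H)=v_H(\psi,\psi)=m_\psi'(H)$.

Two solutions $\psi,\tilde\psi$ of the last displayed equation satisfy $v_H(\psi-\tilde\psi,\psi-\tilde\psi)=0$, and hence $\|S_n(\psi-\tilde\psi)\|_2\to0$. Fix one solution $h_*$. Since the subsequence was arbitrary, for every sequence $H_n\to H$,
\begin{equation}\label{e:projection}
\big\|\Mean[\Delta_n\mid\calG_n]-S_nh_*\big\|_2\to0 .
\end{equation}
Taking $H_n=H$ gives (i).

Let $\Pi_n(t)$ be the likelihood ratio in (ii). Its logarithmic derivative is $\Mean[\Delta_n\mid\calG_n]$ computed at $H_n=H+t/\sqrt n$. At this parameter $S_nh_*=\Xi_n-tJ(H)+o(1)$. Hence \eqref{e:projection} gives
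\[
\Pi_n'(t)=\big(\Xi_n-tJ(H)\big)\Pi_n(t)+R_n(t),\qquad\Mean_H|R_n(t)|\to0,
\]
uniformly for bounded $t$. Solving this equation,
\[
\Pi_n(t)\,\e^{-t\Xi_n+t^2J(H)/2}=1+\int_0^tR_n(x)\,\e^{-x\Xi_n+x^2J(H)/2}\dd x=1+o_{\Prob}(1),
\]
because $\Xi_n$ converges in law to $N(0;J(H))$. This is (ii).

The lower bound in (iii) is the H\'ajek--Le Cam local asymptotic minimax theorem for experiments satisfying (ii), see \cite[Chapter 6]{LY}. By the Delta method $\sqrt n(\widehat H_{n,h_*}-H)=\Xi_n/J(H)+o_{\Prob}(1)$, and Le Cam's third lemma gives the stated limit law.

\medskip\emph{Theorem \ref{t:threshold}(b).} The inequality $J(H)<I(H)$ was proved in \eqref{e:bartlett}. Let $\theta>1$ and $H_n=H$. Among all arrangements of the ratios, select the one for which the polynomial \eqref{e:V} is closest to the observed value.

For a permutation $\nu$ other than the identity, $P_\nu(r)=V_n(\nu r)-V_n(r)$ is a non-zero polynomial with integer coefficients, affine in each variable. Fix $a\in(1/\theta;1)$. Given $\calB$ and $B_0,\dots,B_{j+1}$, the ratio $r_j$ has density at most $|X_j|$. So on $\{|X_j|\le\ln n\}$ the conditional mean of $|xr_j+y|^{-a}$ is at most $C|x|^{-a}\ln n$, for all $x\ne0$ and $y$. Integrating out $r_n,\dots,r_1$ in turn, we get
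\[
\Mean\big[|P_\nu(r)|^{-a}\,\Un\{\max_{1\le j\le n}|X_j|\le\ln n\}\big]\le(C\ln n)^n .
\]
Consequently
\[
\Prob\big(\min_{\nu\ne\mathrm{id}}|P_\nu(r)|\le n^{1-\theta n}\big)\le n!\,(C\ln n)^n\,n^{a(1-\theta n)}+o(1)\to0 ,
\]
and the selected arrangement is the true one with probability tending to one.

Finally, put $\widetilde\Delta_n=\Delta_n-\bar s_H\Sigma_n$. By scale invariance it has the same conditional expectation as $\Delta_n$ given $\calU_n^\theta$, and $\Mean\widetilde\Delta_n^2\to I(H)$. By \eqref{e:scoreapprox} it is approximated arbitrarily well in $L^2$ by $S_nq$, with a quadratic form $q$. As $s_H-\bar s_H$ has mean zero, we may subtract a small multiple of $X_0^2$ and assume $\Mean q=0$. Then, apart from $O(1)$ edge terms,
\[
S_nq\cdot\frac{\Mean X_1^2}{n^{-1}\sum_{j=1}^nX_j^2}
\]
is a function of the ordered ratios, and it differs from $S_nq$ by $o_{\Prob}(1)$. So $S_nq$ is within $o_{\Prob}(1)$ of a $\calU_n^\theta$-measurable variable. Since $S_nq$ is bounded in $L^4$, truncation gives $\|S_nq-\Mean[S_nq\mid\calU_n^\theta]\|_2\to0$. The same then holds for $\widetilde\Delta_n$, and the Fisher information of $\calU_n^\theta$ is $nI(H)+o(n)$. \qed

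\end{document}
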